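\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[authoryear]{natbib}

\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FF}{\mathrm{FF}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{nb}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{On the Least Variability of Spike Trains\\ with Markov Interspike Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dependence between interspike intervals (ISIs) can make the firing rate of a neuron easier to estimate. We determine how large this gain can be for stationary ISIs that are Markov of order $m\ge1$ and whose conditional firing rate never exceeds $A$ times the mean rate. We prove that the least asymptotic Fano factor, defined through sums of ISIs, lies between
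\[
\frac{e}{2\pi(m+1)}\,A^{-2(m+1)}\qquad\text{and}\qquad (m+1)^{C}A^{-2(m+1)}
\]
for all $m\geq 1$ and $A\ge1$, where $C$ is an absolute constant. The known value for independent ISIs is $A^{-2}$. First order chains reach the order $A^{-4}$, while reversible ones cannot go below $A^{-2}/4$. The lower bound limits the regularity that a conditional firing rate with finite memory can reproduce, however accurately it is estimated.

\medskip
\noindent\textit{Keywords:} Conditional firing rate; Markov ISIs; Fano factor; Lower bound.
\end{abstract}

\section{Introduction}

The firing rate of a neuron is usually read from the time it takes to emit a large number of spikes. The precision of this reading is measured by the Fano factor. For independent ISIs it equals their squared coefficient of variation. Many neurons, however, have negatively correlated ISIs (see \citet{fark} for a review), and such correlations reduce the variability of long counts and help the detection of weak signals \citep{chacron}.

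A natural description of dependent ISIs is the conditional firing rate. \citet{BPS} gave a non parametric estimator of this function for stationary and ergodic ISIs forming a first order Markov chain. They studied its consistency and proposed an algorithm to validate the fit. For data with longer memory they suggested conditioning on more ISIs. This raises a question which no refinement of the estimator can bypass: how much regularity can be described by a firing rate that depends only on the last $m$ ISIs and on the time since the last spike? Some bound on the conditional rate is needed, since otherwise the train can be periodic. We assume that it is at most $A$ times the mean firing rate.

For independent ISIs the answer is known. \citet{meier23}, in their work on stochastic clocks, showed that a waiting time with hazard rate at most $\Lambda$ has variance at least $\Lambda^{-2}$. Hence the Fano factor of a renewal train is at least $A^{-2}$. This inequality concerns a single interval and does not control sums of dependent ones. Indeed \citet{meier26} describe a clock with correlated ticks whose Fano factor tends to zero as the system grows, although each interval stays random. Other bounds on precision involve the number of internal states \citep{aldous,olamaei} or the entropy production \citep{pietzonka}, and \citet{zheng} derive uncertainty relations for history dependent jump rates. In probability theory, the variance of a sum along a Markov chain has been bounded from below through contraction or maximal correlation coefficients \citep{SV,peligrad}. These coefficients are not controlled by an upper bound on the firing rate. To our knowledge, the order of the least Fano factor was not known for any $m\ge1$.

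The aim of this paper is to show that it is $A^{-2(m+1)}$, up to a factor polynomial in $m$ and independent of $A$. Each remembered ISI is thus worth two powers of $A$. The lower bound holds for finite samples and needs no smoothness or mixing. The upper bound comes from a spike train which encodes, in its last $m$ ISIs, its own delay with respect to a periodic schedule.

In Section \ref{S2} we fix the definitions and give three examples. Section \ref{S3} contains the two bounds, and Section \ref{S4} describes the algorithm generating the nearly optimal trains. In Section \ref{S5} we draw consequences for the estimation of the conditional firing rate. The two bounds are proved in the Appendix.

\section{Definitions of firing rate and variability}
\label{S2}

Let $\{T_i\}_{i\in\Z}$ be a stationary sequence of positive ISIs with finite mean $\mu$. The firing rate is $1/\mu$ and the firing epochs are $l_n=T_1+\dots+T_n$. We assume that, given the past, the next ISI has a density $f(t|\cdot)$, with survival function $S(t|\cdot)$. The \emph{conditional firing rate}, at time $t$ after the last spike, is the hazard rate
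\[
h(t|\cdot)=\frac{f(t|\cdot)}{S(t|\cdot)}.
\]
The ISIs are Markov of order $m$ if this function depends on the past up to $T_i$ only through $\mathbf T_i=(T_{i-m+1},\dots,T_i)$.

We denote by $\mathcal M(m,A)$ the class of stationary ISI sequences which are Markov of order $m$ and satisfy
\begin{equation}
\label{peak}
f(t|\cdot)\le\frac{A}{\mu}\,S(t|\cdot),\qquad t>0 .
\end{equation}
Integration of \eqref{peak} shows that necessarily $A\ge1$. We define the \emph{asymptotic Fano factor} and its least value by
\begin{equation}
\label{FF}
\FF=\liminf_{n\to\infty}\frac{\Var(l_n)}{n\mu^2},\qquad\qquad \FF_m(A)=\inf_{\mathcal M(m,A)}\FF .
\end{equation}
If $(l_n-n\mu)/\sqrt n$ is asymptotically normal with variance $\mu^2\FF$, then the relative error of the firing rate estimator $n/l_n$ has asymptotic variance $\FF/n$. Under the usual mixing and moment conditions $\FF$ is also the limiting variance to mean ratio of the spike counts \citep{CL}. All our statements refer to definition \eqref{FF}.

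\begin{example}[Independent ISIs]
\label{ex1}
Let $T_i=1-1/A+E_i$, where the $E_i$ are independent and exponential with rate $A$. Then $\mu=1$, condition \eqref{peak} holds and $\FF=A^{-2}$. Hence $\FF_m(A)\le A^{-2}$ for every $m$.
\end{example}

\begin{example}[Unbounded memory]
\label{ex2}
Let $A>1$. Suppose that the $i$th spike is fired at rate $A$ as soon as both the previous spike and the time $i$ have passed. Its delay $x_i$ with respect to time $i$ obeys the queueing recursion of \citet{lindley},
\[
x_i=\max(x_{i-1}-1,0)+E_i ,
\]
which has a stationary solution with finite variance. The ISIs $T_i=1+x_i-x_{i-1}$ satisfy \eqref{peak} with $\mu=1$, and $\Var(l_n)$ is bounded. Thus $\FF=0$, and \eqref{peak} alone gives no lower bound.
\end{example}

\begin{example}[An ISI that reveals the delay]
\label{ex3}
Let $q$ be an odd prime and $a_k=2qk+(k^2 \bmod q)$, $0\le k<q$. The differences $a_k-a_j$, $j\ne k$, are all distinct \citep{ET}. Let $\{k_i\}$ be the stationary chain that jumps uniformly to one of the other $q-1$ indices. With $\delta=1/(2q^2)$, put
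\[
T_i=1+\delta\,(a_{k_i}-a_{k_{i-1}})+U_i ,
\]
where the $U_i$ are uniform on $(-\delta/2,\delta/2)$ and independent of each other and of the chain. Since $T_i$ determines $k_i$, the ISIs are Markov of order one. Their transition density is at most $3q$, while
\[
\FF=\frac{\delta^2}{12}=\frac{1}{48q^4}.
\]
This suggests a fourth power for $m=1$. The example does not satisfy \eqref{peak}, because a bounded ISI has an unbounded hazard rate.
\end{example}

\section{Bounds on the Fano factor}
\label{S3}

Let $f_k$ be the density of $(T_1,\dots,T_k)$, and let
\[
D_k=\e\ln\frac{f_k(T_1,\dots,T_k)}{\mu^{-k}e^{-l_k/\mu}}\ge0
\]
be its relative entropy with respect to $k$ ISIs of the Poisson process with the same firing rate. Under \eqref{peak} we have $f_k\le(A/\mu)^k$, so $D_k$ is finite.

\begin{theo}
\label{lower}
Let $m\ge1$ and $A\ge1$. Every ISI sequence in $\mathcal M(m,A)$ satisfies, for all $n\ge1$,
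\[
\Var(l_n)\ge\Big\lfloor\frac{n}{m+1}\Big\rfloor\,\frac{e}{2\pi}\,\mu^2A^{-2(m+1)}e^{2D_m}.
\]
In particular
\[
\FF_m(A)\ge\frac{e}{2\pi(m+1)}\,A^{-2(m+1)}.
\]
\end{theo}

\begin{theo}
\label{upper}
There is an absolute constant $C$ with the following property. For all $m\ge1$ and $A\ge1$, the class $\mathcal M(m,A)$ contains an ergodic ISI sequence for which the limit in \eqref{FF} exists and
\begin{equation}
\label{up}
\FF\le(m+1)^{C}A^{-2(m+1)}.
\end{equation}
\end{theo}

The proofs are in Appendices \ref{appB} and \ref{appC}. For fixed $m$ the two theorems give the exact order of $\FF_m(A)$ as $A\to\infty$. For fixed $A>1$ they give its exact exponential rate of decay in $m$. In particular, the least Markov order compatible with $\FF\le z$ is asymptotic to
\[
\frac{\ln(1/z)}{2\ln A},\qquad z\to0 .
\]

\begin{nb}
A refractory period $t_0<\mu$ is handled by subtracting it from every ISI. Among Markov trains of order $m$ with mean $\mu$, ISIs at least $t_0$ and conditional firing rate at most $\Lambda\ge1/(\mu-t_0)$, the infimum of the Fano factor is
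\[
(1-t_0/\mu)^2\,\FF_m\big(\Lambda(\mu-t_0)\big).
\]
\end{nb}

First order chains are often built from a symmetric copula, as in the Farlie--Gumbel--Morgenstern example of \citet{BPS}. Such chains improve on Example \ref{ex1} by a bounded factor at most.

\begin{prop}
\label{rev}
If an ISI sequence belongs to $\mathcal M(1,A)$ and $(T_0,T_1)$ has the same law as $(T_1,T_0)$, then $\FF\ge A^{-2}/4$.
\end{prop}

\section{An algorithm generating nearly optimal spike trains}
\label{S4}

We follow Example \ref{ex2}, but we round the delay to a precision of about $\delta$ and allow only a fraction $p\approx1/A$ of its values. An observer who knows these values and sees one ISI can discard all but a fraction $p$ of the wrong guesses for the delay. There are about $p/\delta$ guesses at the start. Hence $m$ ISIs should identify the delay when $\delta\approx p^{m+1}$, and then only the rounding errors accumulate. Locating a position from a short piece of a pseudo-random pattern is a classical device \citep{MS}.

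Two difficulties remain. First, the Markov property requires the identification to succeed always, and not only with high probability. The neuron will therefore skip the firing times that leave too many wrong guesses alive, and we must show that this does not slow it down too much. Second, a bounded firing rate cannot exclude large delays. We record them with a coarser precision and reset the very large ones.

\subsection*{Parameters}

Put
\[
\eta=\frac1{100m},\qquad \theta=\eta^3,\qquad\varepsilon=\eta^4,\qquad w=\eta^5 .
\]
We assume that
\begin{equation}
\label{large}
A^m\ge\eta^{-C_0}
\end{equation}
for a large absolute constant $C_0$. When \eqref{large} fails, Example \ref{ex1} will suffice. Define
\[
\Lambda=\frac{A}{1+\eta},\qquad p=\frac{1+6\eta}{\Lambda},\qquad\rho=\frac{(1-\eta)^2}{(1+\eta)p}.
\]
Since $A\ge e^{1/m}\ge1+100\eta$, we have $\Lambda>1$ and $1/A\le p\le(1+8\eta)/A<1$. Choose $\delta$ such that $w/\delta$ is an integer and
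\begin{equation}
\label{delta}
\eta^{-8}A^{-m-1}\le\delta\le2\eta^{-8}A^{-m-1}.
\end{equation}
Finally set $L=\ln(1/\delta)$ and $X=\lceil4L/\theta\rceil$.

\subsection*{Allowed delays}

We use two partitions of $[0,X)$ into half-open intervals. The \emph{windows} are the intervals $[jw,(j+1)w)$. The \emph{slots} are defined from left to right: the slot starting at $x$ has length $\delta\lfloor(1+\theta x)^2\rfloor$, and the last one is cut at $X$. We identify a slot with its left endpoint and write $[y]$ for the slot containing $y$.

Some slots are declared \emph{open}. Let $O$ be the set of their left endpoints and $G$ their union. For distinct slots $x,\tilde x$ let
\[
J(x,\tilde x)=\big\{y\in G:\ y+\tilde x-x\in G,\ \ [y+\tilde x-x]\ne[y]\big\}.
\]
If the true delay moves from $x$ to a point of this set, the wrong guess $\tilde x$ survives and stays wrong. We write $|\cdot|$ for Lebesgue measure and $\#$ for cardinality.

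\begin{lemma}
\label{gate}
Under \eqref{large}, the open slots can be chosen so that, for every window $W$:
\begin{enumerate}
\item[g1.] $\rho^{-m}\,\#O\le\varepsilon$;
\item[g2.] $(1-\eta)pw\le|G\cap W|\le(1+\eta)pw$;
\item[g3.] if $m\ge2$, then $|J(x,\tilde x)\cap W|\le(1+\eta)p^2w$ for all distinct $x,\tilde x\in O$;
\item[g4.] if $m=1$, then $\big|\bigcup_{\tilde x\in O\setminus\{x\}}J(x,\tilde x)\cap W\big|\le\varepsilon pw/2$ for all $x\in O$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{appC}. We fix such a choice and put $o=\min O$.

\subsection*{States and transitions}

A \emph{state} is a tuple $s=(x;B_1,\dots,B_{m-1})$ with $x\in O$, $B_r\subseteq O\setminus\{x\}$ and
\[
\Phi(s)=\sum_{r=1}^{m-1}\rho^{\,r-m}\,\#B_r<1 .
\]
Here $x$ is the recorded delay, and $B_r$ will be the set of wrong guesses compatible with the last $r$ ISIs. We always put $B_0=O\setminus\{x\}$. When $m=1$ a state is just a point of $O$ and $\Phi=0$. For $y\in G$ and $1\le r\le m$ define
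\[
B_r'(y)=\big\{[y+\tilde x-x]:\ \tilde x\in B_{r-1},\ y\in J(x,\tilde x)\big\},
\]
and let
\[
\Psi_s(y)=\sum_{r=1}^{m}\rho^{\,r-m}\,\#B'_r(y),\qquad H_s=\{y\in G:\ y>x-1,\ \Psi_s(y)<1\}.
\]

\begin{algo}[Generation of one ISI]
\label{Alg}
Given the state $s$, draw a new Poisson process of rate $\Lambda$ on $[0,X)$.
\begin{enumerate}
\item If it has a point in $H_s$, let $Y$ be the first one. Output the ISI $T=Y-x+1$ and move to the state
\[
s'=\big([Y];B'_1(Y),\dots,B'_{m-1}(Y)\big).
\]
\item Otherwise (a \emph{reset}) put $Y=X$. Output $T=X+1+E$, where $E$ is an independent exponential variable of rate $\Lambda$, and move to $s'=(o;\emptyset,\dots,\emptyset)$.
\end{enumerate}
\end{algo}

The set $B'_m(y)$ has weight one in $\Psi_s(y)$. Hence in step 1
\begin{equation}
\label{empty}
B'_m(Y)=\emptyset\qquad\text{and}\qquad\Phi(s')=\Psi_s(Y)<1,
\end{equation}
so that $s'$ is a state. The states form a finite Markov chain in which the reset state can be reached in one step from everywhere. The chain thus has a unique stationary law $\pi$ and converges to it geometrically. The stationary sequence $(s_i,T_i)$, where $T_i$ is output in the transition from $s_{i-1}$ to $s_i$, is therefore ergodic. Its ISIs are those of Theorem \ref{upper}.

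\section{Application to conditional firing rate estimation}
\label{S5}

Consider a stationary ISI sequence, not necessarily Markov. Let $h_k$ be the hazard rate of an ISI given only the $k$ preceding ones. The function $h_1$ is the target of the estimator of \citet{BPS}, and $h_k$ is the target of its extension to longer memory. Call \emph{exact fit of order $k$} the stationary Markov sequence of order $k$ in which $k+1$ consecutive ISIs have the same law as in the data. Its conditional firing rate is $h_k$.

\begin{coro}
If a stationary ISI sequence with finite mean satisfies \eqref{peak}, then its exact fit of order $k\geq1$ has Fano factor at least
\[
\frac{e}{2\pi(k+1)}A^{-2(k+1)}.
\]
\end{coro}

\begin{proof}
Inequality \eqref{peak} is preserved by conditional expectation given the last $k$ ISIs, and the fit has mean $\mu$. So the fit belongs to $\mathcal M(k,A)$ and Theorem \ref{lower} applies.
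\end{proof}

For the train of Example \ref{ex2} all this variability is an artifact of the fit, and it is present even when $h_k$ is known exactly. By Theorem \ref{upper} the exponent cannot be improved.

The next result shows that, for large $m$, the regularity of a nearly optimal train is almost invisible to a first order analysis. Let
\[
Z_i=1-\exp\Big(-\int_0^{T_i}h_1(t|T_{i-1})\,dt\Big).
\]
These are the variables whose uniformity and independence are checked by the validation algorithm of \citet{BPS}, computed here with the exact $h_1$.

\begin{coro}
Let an ISI sequence in $\mathcal M(m,A)$ satisfy \eqref{up}, and put $\kappa=(C+3)\ln(m+1)/m$. Then $D_k\le k\kappa$ for $1\le k\le m$. For $2\le k\le m$, the relative entropy of $(Z_2,\dots,Z_k)$ with respect to independent uniform variables is also at most $k\kappa$. Moreover, if $m\ge2$,
\[
\e\int_0^{T_2}\Big(\sqrt{h_1(t|T_1)}-\sqrt{1/\mu}\Big)^2dt\le2\kappa .
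\]
\end{coro}

\begin{proof}
Theorem \ref{lower} and \eqref{up} give $e^{2D_m}\le(2\pi/e)(m+1)^{C+1}\le(m+1)^{C+3}$. Relative entropy with respect to a product law is superadditive. Hence $D_m\ge\lfloor m/k\rfloor D_k\ge mD_k/(2k)$, which gives the first claim.

Let $\mathsf H_k=k(1+\ln\mu)-D_k$ be the differential entropy of $k$ consecutive ISIs. Their relative entropy with respect to the exact fit of order one is
\[
\mathsf H_1+(k-1)(\mathsf H_2-\mathsf H_1)-\mathsf H_k\le k\mathsf H_1-\mathsf H_k\le D_k .
\]
Under that fit the $Z_i$ are independent and uniform, and a measurable map does not increase relative entropy. This gives the second claim. Finally,
\[
D_2-D_1=\e\int_0^{T_2}\big(h_1\ln(\mu h_1)-h_1+1/\mu\big)\,dt,
\]
and $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ for $a\ge0$, $b>0$.
\end{proof}

\section{Conclusions}

For stationary Markov ISIs of order $m$ with conditional firing rate at most $A$ times the mean rate, the least Fano factor is $A^{-2(m+1)}$ up to a factor polynomial in $m$. This measures the most that can be gained by conditioning on further ISIs. For $m=1$, an unbounded gain over independent ISIs requires a train which is not reversible in time.

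We have not determined the correct power of $m$, and our constant $C$ is large. The trains of Section \ref{S4} show that the exponent in the lower bound is sharp; we do not propose them as models of real neurons.

\appendix

\section{Concentration of polynomials}

We use the following case of the main theorem of \citet{KV}.

\begin{theo}[Kim and Vu]
\label{kv}
There are absolute constants $c_1,c_2$ with the following property. Let $N$ be a multilinear polynomial of degree at most three, with non negative coefficients, in $\nu$ independent Bernoulli variables. Let $M'$ be the largest expectation of a partial derivative of $N$ of order at least one, and let $M\ge\max(\e N,M')$. Then, for $u>1$,
\[
\p\big(|N-\e N|>c_1u^3\sqrt{MM'}\big)\le c_2\,\nu^2e^{-u}.
\]
\end{theo}

\section{Proofs of Theorem \ref{lower} and Proposition \ref{rev}}
\label{appB}

In this appendix $\Lambda=A/\mu$. We may assume $\e T_1^2<\infty$, since otherwise $\Var(l_n)=\infty$.

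\begin{lemma}
\label{block}
Consider an ISI sequence in $\mathcal M(m,A)$ and measurable functions $g,\tilde g\colon\R_+^m\to\R$. Then $\Delta=l_{m+1}+g(\mathbf T_{m+1})-\tilde g(\mathbf T_0)$ satisfies
\[
\e\Delta^2\ge\frac e{2\pi}\,\mu^2A^{-2(m+1)}e^{2D_m}.
\]
\end{lemma}

\begin{proof}
Suppose that $\e\Delta^2$ is finite and take $v>\e\Delta^2$. Let $\phi_v$ be the centered Gaussian density with variance $v$. For $\tau\in\R_+^m$ define
\[
q(t_1,\dots,t_{m+1}|\tau)=f_m(t_2,\dots,t_{m+1})\,\phi_v\Big(\sum_{i=1}^{m+1}t_i+g(t_2,\dots,t_{m+1})-\tilde g(\tau)\Big).
\]
The variable $t_1$ enters neither $f_m$ nor $g$. Integrating first in $t_1$, we see that $q(\cdot|\tau)$ has total mass at most one. Given $\mathbf T_0$, the density of $(T_1,\dots,T_{m+1})$ is the product of the transition densities. Hence, by \eqref{peak},
\[
\e\,\frac{q(T_1,\dots,T_{m+1}|\mathbf T_0)}{\prod_{i=1}^{m+1}\Lambda S(T_i|\mathbf T_{i-1})}\le\e\,\frac{q(T_1,\dots,T_{m+1}|\mathbf T_0)}{\prod_{i=1}^{m+1}f(T_i|\mathbf T_{i-1})}\le1 .
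\]
Each $S(T_i|\mathbf T_{i-1})$ is uniform on $(0,1)$, so its logarithm has mean $-1$. Furthermore
\[
\e\ln f_m(\mathbf T_{m+1})=D_m-m(1+\ln\mu),\qquad\e\ln\phi_v(\Delta)\ge-\tfrac12\ln(2\pi ev).
\]
All these logarithms are integrable, and Jensen's inequality gives
\[
D_m-m(1+\ln\mu)-\tfrac12\ln(2\pi ev)\le(m+1)(\ln\Lambda-1).
\]
This reads $v\ge\frac e{2\pi}\mu^2A^{-2(m+1)}e^{2D_m}$. Let $v$ decrease to $\e\Delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Consider the martingale $M_j=\e(l_n|T_i,\,i\le j)$, $0\le j\le n$. By the Markov property $M_j=l_j+g_j(\mathbf T_j)$ for some functions $g_j$, where $l_0=0$. By stationarity, each increment $M_{j+m+1}-M_j$ has the law of a variable $\Delta$ as in Lemma \ref{block}. Increments over disjoint blocks are orthogonal, there are $\lfloor n/(m+1)\rfloor$ disjoint blocks, and $\Var(l_n)\ge\e(M_n-M_0)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rev}]
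We first recall why the one-interval bound of \citet{meier23} holds. Given $T_0$, the integrated hazard rate is a $\Lambda$-Lipschitz function which maps $T_1$ to an exponential variable of variance one. Thus $\Var(T_1|T_0)\ge\Lambda^{-2}$.

The transition operator is self-adjoint. Let $\chi$ be the spectral measure on $[-1,1]$ of the function $t\mapsto t-\mu$. Then
\[
\frac{\Var(l_n)}n=\int\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)r^{|j|}\,\chi(dr).
\]
The integrand is non negative and tends to $(1+r)/(1-r)\in[0,\infty]$, which is at least $(1-r^2)/4$. By Fatou's lemma,
\[
\mu^2\FF\ge\frac14\int(1-r^2)\,\chi(dr)=\frac14\,\e\Var(T_1|T_0)\ge\frac1{4\Lambda^2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{upper}}
\label{appC}

We use the notation of Section \ref{S4}, and all the lemmas below assume \eqref{large}. Call a quantity \emph{moderate} if it is at most $(L/\eta)^c$ for an absolute constant $c$ not depending on $C_0$. By \eqref{large} and \eqref{delta}, $1/\delta\ge\eta^{-(C_0-9)}$. We can therefore fix $C_0$ so large that each of the finitely many moderate quantities met below is at most $\delta^{-1/100}$, for all $m$ and $A$.

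The numbers $X$ and $K=\lceil36L^2\rceil$ are moderate. Since $(1+\theta X)^2\le K$, every slot is a union of at most $K$ \emph{cells} $[j\delta,(j+1)\delta)$. In particular its length is less than one.

\begin{proof}[Proof of Lemma \ref{gate}]
Except for the last slot, the slot containing $y$ has length at least $\delta(1+\theta y)^2/8$. The number $\nu$ of slots thus satisfies
\[
\nu\le1+\int_0^\infty\frac{8\,dy}{\delta(1+\theta y)^2}\le\frac9{\theta\delta}\le9\eta^5A^{m+1}.
\]
Open the slots independently with probability $p$, and let $\xi_x$ be the indicator that the slot $x$ is open. With probability at least $3/4$ we have $\#O\le4p\nu$. Since $\rho^{-1}\le e^{12\eta}/A$, this implies
\[
\rho^{-m}\#O\le36\,(1+8\eta)\,e^{0.12}\,\eta^5\le\varepsilon,
\]
which is g1.

For each instance of g2--g4 we exhibit a polynomial $N$ in the variables $\xi_x$ and a number $M$ such that, in the notation of Theorem \ref{kv},
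\begin{equation}
\label{kvcond}
\e N\le M,\qquad M\ge\delta^{-1/4},\qquad M'\le8K^2 .
\end{equation}
With $u=10L$, that theorem then gives $|N-\e N|\le\eta M$ outside an event of probability at most $\delta^7$. There are at most $(1+\nu^2)X/w\le\delta^{-3}$ polynomials. Hence, with positive probability, all these inequalities hold together with g1. In each case the bound $M\ge\delta^{-1/4}$ follows from
\[
p\ge1/A\ge(\eta^8\delta/2)^{1/(m+1)}.
\]
Below, $y$ runs over $W\cap\delta\Z$, the left endpoints of the cells of $W$.

For g2 take $N=|G\cap W|/\delta=\sum_y\xi_{[y]}$ and $M=\e N=pw/\delta$. Here $M'\le K$.

For g3 let $m\ge2$ and fix two distinct slots $x,\tilde x$, open or not. Take
\[
N=|J(x,\tilde x)\cap W|/\delta=\sum\xi_{[y]}\,\xi_{[y+\tilde x-x]},
\]
where the sum is over those $y$ for which the two slots exist and are distinct. Take $M=p^2w/\delta$. Each variable occurs in at most $2K$ terms, so \eqref{kvcond} holds.

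For g4 let $m=1$ and fix a slot $x$. Consider the pairs $(y,\tilde x)$ such that $y\notin[x,x+K\delta)$, $\tilde x\neq x$ is a slot, and the slots $a=[y]$ and $b=[y+\tilde x-x]$ exist and are distinct. The restriction on $y$ ensures that $b\ne\tilde x$. Let $N$ be the sum of $\xi_a\xi_{\tilde x}\xi_b$ over these pairs, where the term is read as $\xi_a\xi_b$ if $a=\tilde x$. The measure in g4 is at most $\delta N+K\delta$.

At most $K^2$ terms have prescribed values for two of $a,\tilde x,b$, and so at most $K^2\nu$ have a prescribed value for one of them. The terms with $a=\tilde x$ are indexed by $y$ alone. A given variable occurs in at most $2K$ of them, because $y+[y]$ is strictly increasing in $y$. Now $\nu p^2\le9(1+8\eta)^2\eta^5\le\varepsilon/8$, and $p\le\varepsilon/8$ by \eqref{large}. Therefore
\[
\e N\le\frac w\delta(\nu p^3+p^2)\le M:=\frac{\varepsilon pw}{4\delta},\qquad M'\le\max(3K^2\nu p^2,\,6K^2)+2K\le8K^2 .
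\]
We conclude that $\delta N+K\delta\le(1+\eta)\delta M+K\delta\le2\delta M$, which is g4.
\end{proof}

Two consequences of Lemma \ref{gate} will be used. First, by g2, every window satisfies
\begin{equation}
\label{mass}
(1+4\eta)w\le\Lambda|G\cap W|\le2w .
\end{equation}
Second, for every state $s$ and every window,
\begin{equation}
\label{avg}
\int_{G\cap W}\min(\Psi_s(y),1)\,dy\le\big((1-\eta)\Phi(s)+\varepsilon\big)\,|G\cap W| .
\end{equation}
For $m=1$ this follows from g2 and g4, since the integrand is the indicator of the union in g4. For $m\ge2$, properties g2 and g3 give
\[
\int_{G\cap W}\#B'_r(y)\,dy\le(1+\eta)p^2w\,\#B_{r-1}\le\frac{1-\eta}{\rho}\,|G\cap W|\,\#B_{r-1}.
\]
Multiplying by $\rho^{r-m}$, summing over $1\le r\le m$ and using g1 for the term $r=1$, we obtain \eqref{avg}.

\begin{lemma}
\label{markov}
Run Algorithm \ref{Alg} from any state $s_0$, and let $x_i$ be the delay in $s_i$. For $i\ge m$, the delay $x_i$ is a function of the last $m$ ISIs, and $s_i$ is a function of $x_i$ and of the last $m-1$ ISIs. These functions do not depend on $i$ or $s_0$. The stationary ISI sequence is Markov of order $m$, and its conditional firing rate takes only the values $0$ and $\Lambda$.
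\end{lemma}

\begin{proof}
For $B\subseteq O$ put
\[
\varphi_t(B)=\begin{cases}\{[x+t-1]:\ x\in B,\ x+t-1\in G\},&t<X+1,\\ \{o\},&t\ge X+1.\end{cases}
\]
Step 1 outputs $T<X+1$ and step 2 outputs $T\ge X+1$. In both cases the new delay $x'$ and the new sets satisfy
\[
B'_r\cup\{x'\}=\varphi_T(B_{r-1}\cup\{x\}),\qquad1\le r\le m,
\]
where $B'_m=\emptyset$, by \eqref{empty} in step 1 and by convention in step 2. Since $B_0\cup\{x\}=O$, induction on $r$ shows that after the $i$th transition
\[
B_r\cup\{x_i\}=\varphi_{T_i}\circ\dots\circ\varphi_{T_{i-r+1}}(O),\qquad 1\le r\le m .
\]
For $r=m$ the left side is $\{x_i\}$. For $r<m$ we recover $B_r$ by removing $x_i$.

Given all past states and ISIs, the next ISI has hazard rate $\Lambda$ when $x_i+t-1\in H_{s_i}$ or $t\ge X+1$, and zero otherwise. This depends only on $s_i$, hence only on $\mathbf T_i$.
\end{proof}

We now control the delay and the wrong guesses with a single function. Put
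\[
V(s)=e^{\theta x}(1+\eta\Phi(s)),\qquad\mathcal S_0=\{s:\ x<1,\ \Phi(s)<1/8\},\qquad\gamma=\eta^4/4 .
\]
For one transition from $s$ to $s'$ let $V^+=e^{\theta Y}(1+\eta\Phi(s'))$. Note that $V^+\ge V(s')\geq1$.

\begin{lemma}
\label{drift}
For every state $s$, $\ \e_sV^+\le(1-\gamma)V(s)+\one_{\mathcal S_0}(s)$.
\end{lemma}

\begin{proof}
Write $\Phi,\Psi,H$ for $\Phi(s),\Psi_s,H_s$, and put
\[
y_0=\max(x-1,0),\qquad u=(1-\eta)\Phi+\varepsilon+(1-\eta)\eta^2\le1,\qquad R=1+\eta u .
\]
For $y_0\le y\le X$ let $Q(y)=\exp\big(\theta(y-y_0)-\Lambda|H\cap[y_0,y]|\big)$. By \eqref{empty},
\[
e^{-\theta y_0}\,\e_sV^+=\int_{y_0}^XQ\,\Lambda\one_H\,(1+\eta\Psi)\,dy+Q(X).
\]
Moreover $Q(X)\le RQ(X)=R+\int_{y_0}^XR\,(\theta-\Lambda\one_H)\,Q\,dy$. To the right of $y_0$ we have $\Psi\ge1\ge u$ on $G\setminus H$. It follows that
\begin{equation}
\label{Qpsi}
e^{-\theta y_0}\,\e_sV^+\le R+\int_{y_0}^XQ\psi\,dy,\qquad\psi=\theta R+\eta\Lambda\one_G\big(\min(\Psi,1)-u\big).
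\end{equation}
By \eqref{mass} and \eqref{avg}, every window satisfies
\[
\int_W\psi\,dy\le\theta w\big(1+\eta-(1-\eta)(1+4\eta)\big)\le-\eta^4w,\qquad\int_W|\psi|\,dy\le3\eta w .
\]
Let $W\subseteq[y_0,X)$, and let $Q_W$ be the value of $Q$ at its left endpoint. On $W$ the function $\ln Q$ varies by at most $3w$, so $|Q-Q_W|\le4wQ_W$. Thus
\[
\int_WQ\psi\,dy\le Q_W(-\eta^4w+12\eta w^2)\le0 .
\]
The range of integration in \eqref{Qpsi} consists of such windows and of at most one incomplete window starting at $y_0$. There $Q\le2$, so its contribution is at most $6\eta w$. We obtain
\begin{align*}
e^{-\theta y_0}\,\e_sV^+&\le1+\eta(1-\eta)\Phi+\eta^5+(1-\eta)\theta+6\eta^6\\
&\le1+\eta(1-\eta)\Phi+\theta-2\gamma .
\end{align*}
If $x\ge1$, then $y_0=x-1$ and
\[
\e_sV^+\le e^{-\theta}e^{\theta-2\gamma}V(s)\le(1-\gamma)V(s).
\]
If $x<1$ and $\Phi\ge1/8$, then $y_0=0$, $V(s)\le2$ and
\[
\e_sV^+\le V(s)-\eta^2/8+\eta^3\le(1-\gamma)V(s).
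\]
If $s\in\mathcal S_0$, then $\e_sV^+\le1+2\eta\le(1-\gamma)V(s)+1$.
\end{proof}

\begin{lemma}
\label{couple}
Two copies of the chain started in $\mathcal S_0$ can be coupled so that, after $m$ transitions, their states coincide with probability at least $1/2$.
\end{lemma}

\begin{proof}
In a transition from $s$, let $Y^\circ$ be the first Poisson point in $G\cap(x-1,X)$. Put $\zeta=\min(\Psi_s(Y^\circ),1)$, and $\zeta=0$ if there is no such point. We say that a \emph{skip} occurs when $\zeta=1$. In the absence of a skip, either $Y=Y^\circ$, or $Y^\circ$ does not exist and the chain resets. In both cases $\Phi(s')=\zeta$.

Let $y_0$ be as in the previous proof. By \eqref{mass}, for a window $W\subseteq[y_0,X)$ the density of $Y^\circ$ varies on $G\cap W$ by a factor at most $e^{2w}$. The incomplete window has probability at most $2w$. Hence \eqref{avg} gives
\[
\e_s\zeta\le2w+e^{2w}\big((1-\eta)\Phi(s)+\varepsilon\big)\le\Phi(s)+2\varepsilon .
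\]
Consider the process equal to $\Phi(s_i)$ before the first skip and to $1$ from then on. Its mean increases by at most $2\varepsilon$ at each transition. Starting from $\mathcal S_0$, the probability of a skip within $m$ transitions is therefore at most $1/8+2m\varepsilon\le1/4$.

Drive the two copies with the same Poisson processes and the same exponential variables. With probability at least $1/2$ neither skips in the first $m$ transitions. Both initial delays are less than one, so in the first transition both copies search all of $G$ and reach the same delay $x_1$. They then have the same $T_2,\dots,T_m$ and the same $x_m$. By Lemma \ref{markov} they have the same state $s_m$.
\end{proof}

The last step bounds the solution of a Poisson equation through the drift inequality, following the method of \citet{GM}. We give the details because the dependence of the constants on $m$ and $A$ matters.

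\begin{proof}[Proof of Theorem \ref{upper}]
If \eqref{large} fails, Example \ref{ex1} has $\FF=A^{-2}\le\eta^{-2C_0}A^{-2(m+1)}$. Since $1/\eta\le(m+1)^7$, this is \eqref{up}. Assume now \eqref{large}, and consider the stationary output of Algorithm \ref{Alg}.

\emph{Rounding errors.} Put $U_i=T_i-1+x_{i-1}-x_i$, so that
\begin{equation}
\label{tele}
l_n=n+x_n-x_0+\sum_{i=1}^nU_i .
\end{equation}
In step 1 of the algorithm,
\[
0\le U=Y-[Y]\le\delta(1+\theta Y)^2\le4\delta e^{\theta Y/2}.
\]
In step 2 we have $0\le U\le2X+E$. Given a reset, the mean of $U^2$ is thus at most $(2X+2)^2\le\delta^{-2}\le\delta^2e^{\theta X}$. By Lemma \ref{drift},
\begin{equation}
\label{U2}
\e_sU^2\le16\delta^2\,\e_sV^+\le32\delta^2V(s),\qquad\pi(V)\le1/\gamma,
\end{equation}
where the last bound follows by integrating the drift inequality with respect to $\pi$.

Let $v=\sqrt V$, $b(s)=\e_sU$, $\bar b=\pi(b)$ and $\beta=6\delta\gamma^{-1/2}$. By \eqref{U2} we have $0\le b\le6\delta v$ and $0\le\bar b\le\beta$, so that
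\[
|b-\bar b|\le\beta v .
\]
Since $\beta<\eta$, the mean ISI $\mu=1+\bar b$ satisfies $\mu\ge1$ and $\Lambda\mu<A$. By Lemma \ref{markov} the sequence belongs to $\mathcal M(m,A)$.

\emph{The Poisson equation.} Let $P$ be the transition matrix of the states. The series $\sum_{i\ge0}P^i(b-\bar b)$ converges to a solution $g$ of
\[
g-Pg=b-\bar b .
\]
Lemma \ref{drift} and Jensen's inequality give $Pv\le(1-\gamma/2)v+\one_{\mathcal S_0}$. Let $\tau\ge0$ be the hitting time of $\mathcal S_0$. Summing this inequality up to time $\tau$ gives
\[
\e_s\sum_{i<\tau}v(s_i)\le2v(s)/\gamma .
\]
In particular $\e_s\tau<\infty$ and $\mathcal S_0$ is not empty. Add a constant to $g$ so that its maximum and minimum on $\mathcal S_0$ are $\omega$ and $-\omega$. By optional stopping,
\begin{equation}
\label{gbound}
|g(s)|=\Big|\e_s\Big(g(s_\tau)+\sum_{i<\tau}(b(s_i)-\bar b)\Big)\Big|\le\omega+\frac{2\beta}{\gamma}\,v(s).
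\end{equation}
We can thus write $g=g_1+g_2$ with $|g_1|\le\omega$ and $|g_2|\le2\beta v/\gamma$. Then
\[
g=\sum_{i<m}P^i(b-\bar b)+P^mg_1+P^mg_2 .
\]
On $\mathcal S_0$ we have $P^iv\le2+i\le3m$ for $i\le m$. By Lemma \ref{couple}, the oscillation of $P^mg_1$ on $\mathcal S_0$ is at most $\omega$. Taking oscillations on $\mathcal S_0$ we get
\[
2\omega\le6m^2\beta+\omega+12m\beta/\gamma .
\]
Hence $\omega\le18m\beta/\gamma$. Now \eqref{gbound} gives $|g|\le20m\beta v/\gamma$, and therefore
\begin{equation}
\label{g2}
\pi(g^2)\le400\,m^2\beta^2\gamma^{-3}=14400\,m^2\delta^2\gamma^{-4}.
\end{equation}

\emph{The variance.} The variables
\[
d_i=U_i-\bar b+g(s_i)-g(s_{i-1})
\]
are stationary martingale differences, since $d_i$ is $U_i+g(s_i)$ minus its conditional mean given the past. By \eqref{tele}, the difference between $l_n-n\mu$ and $d_1+\dots+d_n$ is bounded uniformly in $n$. Hence $\Var(l_n)/n$ converges to $\e d_1^2$. Using \eqref{U2}, \eqref{g2} and \eqref{delta},
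\begin{align*}
\FF\le\e d_1^2&\le2\,\e U_1^2+2\pi(g^2)\le3\cdot10^4\,m^2\delta^2\gamma^{-4}\\
&=768\,\eta^{-18}\delta^2\le\eta^{-36}A^{-2(m+1)}.
\end{align*}
Since $1/\eta\le(m+1)^7$, this proves \eqref{up}.
\end{proof}

\end{document}
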